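# Making the Gradient Small for Quasar-Convex Functions: Near-Tight Stochastic Complexity in Every Fixed Dimension $d\ge 330$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The best known bound for finding an $\epsilon$-stationary point of a smooth $\gamma$-quasar-convex function from stochastic gradients is $\mathcal O(\gamma^{-2/3}\epsilon^{-8/3})$, against $\widetilde{\mathcal O}(\epsilon^{-2})$ for convex functions. We determine this complexity, up to logarithmic factors, in every fixed dimension $d\ge330$. Let the function be $L$-smooth with initial distance at most $R$, and let the oracle return only gradients, with variance at most $\sigma^2$. If $LR\min\{\sigma,\epsilon\}/\epsilon^2$ exceeds an absolute constant, then for every $\gamma\in[0,1]$ the complexity lies between $\Omega(N^*)$ and $\widetilde{\mathcal O}(dN^*)$, where
$$N^*=\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)^{2/3}\Big(\frac{\sigma LR}{\epsilon^2}\Big)^{2/3}.$$
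So the exponent $8/3$ cannot be improved, while the dependence on $\gamma$ can be removed at the cost of a factor $\widetilde{\mathcal O}(d)$. The lower bound holds for star-convex functions, additive Gaussian noise and all randomized algorithms, although polylogarithmically many exact gradients would suffice. Along the way we show that the $\epsilon^{-4}$ rate of SGD on general smooth functions is optimal in dimension $27$.

## 1 Introduction

We study the problem of finding a point with $\|\nabla f(x)\|\le\epsilon$ for a smooth function $f:\mathbb R^d\to\mathbb R$, given only noisy gradients.

Two extreme cases are well understood. For general smooth functions, stochastic gradient descent (SGD) needs $\mathcal O(\epsilon^{-4})$ queries (Ghadimi and Lan, 2013), which is optimal when the dimension may grow with $1/\epsilon$ (Arjevani et al., 2019). For convex functions, adding small quadratic regularizers gives $\widetilde{\mathcal O}(\epsilon^{-2})$ (Allen-Zhu, 2018; Foster et al., 2019).

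Quasar-convex functions lie in between. They satisfy a convexity inequality only towards one minimizer, with a parameter $\gamma$. For constant $\gamma$, their function values can be reduced essentially as fast as those of convex functions (Hinder et al., 2020; Jin, 2020). Regularization destroys quasar-convexity, however. For making the gradient small, Jin (2020) instead used two runs of SGD and obtained the leading term $\mathcal O(\sigma^2(LR/\gamma)^{2/3}\epsilon^{-8/3})$. He asked whether a more efficient approach exists, and whether the dependence of his bounds on $\gamma$ is optimal.

Fixed dimension is where an improvement in $\epsilon$ looks most plausible. There, cutting-plane methods solve the noiseless problem with polylogarithmically many queries (Lee and Valiant, 2016; Anagnostides et al., 2025), and one gradient can be estimated to accuracy $\epsilon$ from $\sigma^2/\epsilon^2$ samples. We show that nevertheless the exponent $8/3$ is optimal in every dimension $d\ge330$. We also give an algorithm whose complexity does not depend on $\gamma$ and which works even for $\gamma=0$. The table lists the leading terms as $\epsilon\to0$ with the other parameters fixed and $\sigma>0$.

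| Smooth function class | Upper bound | Lower bound |
|---|---|---|
| $\gamma$-quasar-convex, $0\le\gamma\le1$ | $\widetilde{\mathcal O}\big(d\sigma^2(LR)^{2/3}\epsilon^{-8/3}\big)$ (Theorem 3.1) | $\Omega\big(\sigma^2(LR)^{2/3}\epsilon^{-8/3}\big)$, $d\ge330$ (Theorem 5.4) |
| $(1,\mu)$-strongly-quasar-convex, $L/\mu$ large | $\widetilde{\mathcal O}\big(\sqrt{L/\mu}\,\sigma^2\epsilon^{-2}\big)$ (Jin, 2020) | $\Omega\big(\sqrt{L/\mu}\,\sigma^2\epsilon^{-2}\big)$, $d\ge330$ (Corollary 6.1) |
| Non-convex, initial gap $\Delta$ | $\mathcal O(L\Delta\sigma^2\epsilon^{-4})$ (Ghadimi and Lan, 2013) | $\Omega(L\Delta\sigma^2\epsilon^{-4})$, $d\ge27$ (Theorem 4.5) |

Earlier lower bounds for quasar-convex functions concern function values (Hinder et al., 2020; Saad et al., 2025). The usual route to a stochastic lower bound for stationarity is to slow down an instance that is already hard without noise (Arjevani et al., 2019). That route is closed here, because our noiseless problem is easy.

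For general non-convex functions with exact oracles, low dimensions were studied by Vavasis (1993), Bubeck and Mikulincer (2020), Chewi et al. (2023), and Hollender and Zampetakis (2023). Gradient descent is now known to be optimal for $d\ge7$ (arXiv:2612.39689), and up to logarithms for $d\ge6$ (Ou, 2027). The noiseless term of Theorem 4.5 is therefore not new. We give our own construction because we need one that withstands noise and can be shortened without detection.

Several ingredients come from elsewhere. Hiding a descending random path goes back to Aldous (1983), and cutting it at a random time is in the spirit of Aaronson (2006). The smoothing is that of Lasry and Lions (1986). Anagnostides et al. (2025) obtain a cutting plane with a margin by taking one descent step from the current center. Our algorithm takes many steps and builds a margin large enough to survive the noise.

## 2 Preliminaries

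**Definition 2.1.** A differentiable function is *$L$-smooth* if its gradient is $L$-Lipschitz.

**Definition 2.2.** Let $x^*$ be a global minimizer of a differentiable function $f$, and let $0\le\gamma\le1$. We call $f$ *$(\gamma,\mu)$-strongly-quasar-convex* if, for all $x$,
$$\langle\nabla f(x),x-x^*\rangle\ge\gamma\Big(f(x)-f(x^*)+\frac\mu2\|x-x^*\|^2\Big).$$
When $\mu=0$ we call $f$ *$\gamma$-quasar-convex*.

The smallest of the quasar-convex classes, $\gamma=1$, consists of the *star-convex* functions. The largest, $\gamma=0$, is defined by the *Minty condition* $\langle\nabla f(x),x-x^*\rangle\ge0$.

**Stochastic oracle.** A query $x$ returns a vector $g$ with $\mathbb Eg=\nabla f(x)$ and $\mathbb E\|g-\nabla f(x)\|^2\le\sigma^2$, using fresh randomness. Function values are not available.

**Gaussian oracle.** This is the special case in which the noise is $\mathcal N(0,\sigma^2I/d)$, with $\sigma>0$. Our lower bounds use it in dimensions $27$ and $330$. They extend to larger dimensions by adding unused, noise-free coordinates.

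The *complexity* of a class is the least $N$ for which some randomized algorithm with at most $N$ queries guarantees $\mathbb E\|\nabla f(\hat x)\|\le\epsilon$, for every function in the class and every stochastic oracle.

For a vector field $g$, let $P_g$ be the law of an algorithm's transcript, including its seed and output, when the Gaussian oracle has mean $g$.

**Lemma 2.3.** Let $d\le330$, and let an algorithm make a bounded number of queries $w_t$. Then
$$\mathrm{TV}(P_g,P_{g'})\le C\Big(\mathbb E_g\sum_t\min\Big\{1,\frac{\|g(w_t)-g'(w_t)\|^2}{\sigma^2}\Big\}\Big)^{1/2}.$$

*Proof.* Call the expectation $\mathcal E$. We may assume $\mathcal E\le1$. Let $Z=\{\|g-g'\|>\sigma\}$, and let $g''$ equal $g$ on $Z$ and $g'$ elsewhere. The chain rule for relative entropy and Pinsker's inequality give $\mathrm{TV}(P_g,P_{g''})\le\sqrt{d\mathcal E}/2$. Runs with $g''$ and $g'$ can be coupled until a query lands in $Z$. This has probability at most $\mathcal E$ under $g$, hence at most $\mathcal E+\sqrt{d\mathcal E}/2$ under $g''$. ∎

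We will sometimes modify an algorithm so that it aborts just before exceeding a budget. Writing $P'$ for the laws of the modified algorithm, and splitting any event according to whether an abort occurs, we get
$$\mathrm{TV}(P_g,P_{g'})\le\mathrm{TV}(P'_g,P'_{g'})+P'_g(\text{abort}).\tag{1}$$

### 2.1 Notations

The starting point is $x_0$, with $\|x_0-x^*\|\le R$ and $f(x_0)-\inf f\le\Delta$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\widetilde{\mathcal O}$ hides logarithmic factors.

Replacing $f$ by $L\epsilon^{-2}f(x_0+\epsilon x/L)$ turns $(L,\epsilon,R,\sigma)$ into $(1,1,LR/\epsilon,\sigma/\epsilon)$. In these units the quantity $N^*$ of the abstract is
$$N^*=(1+\sigma^2)T,\qquad T=\Big(\frac{\sigma^2R^2}{1+\sigma^2}\Big)^{1/3}.\tag{2}$$

## 3 Convergence Results for Smooth Quasar-Convex Functions

We first recall two standard facts.

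- A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume (Grünbaum, 1960).
- From $\mathcal O(\log(1/\delta))$ independent copies of an estimator with mean squared error at most $\eta^2/36$, one can select an estimate with error at most $\eta$ with probability $1-\delta$ (Nemirovski and Yudin, 1983). It suffices to take the copy that is the center of the smallest ball containing a majority of the copies.

In the algorithm below, $L=\epsilon=1$, and "estimate" refers to the second fact.

**Algorithm 1.** Set $D=\max\{1,\lceil T\rceil\}$, and let $\mathcal K$ be the ball of radius $2R$ about $x_0$. Repeat the following $\lceil3d\log(1024R^2)\rceil$ times, and return $x_0$ if no round returns a point.

1. Let $u_0$ be the centroid of $\mathcal K$.
2. For $t=0,\dots,D-1$, compute an estimate $\hat g_t$ of $\nabla f(u_t)$ with error $1/8$. If $\|\hat g_t\|\le1/2$, return $u_t$. Otherwise set $u_{t+1}=u_t-\hat g_t/(4\|\hat g_t\|)$.
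3. Set $x_i=u_0+\frac iD(u_D-u_0)$ for $1\le i\le D$. Compute an estimate $\hat g$ of $g=\sum_{i=1}^D\frac1i\nabla f(x_i)$ with error $\eta=D/(512R)$.
4. Replace $\mathcal K$ by $\mathcal K\cap\{u:\langle\hat g,u-u_0\rangle\le0\}$.

**Theorem 3.1.** For every $d\ge1$, $\gamma\in[0,1]$ and $\sigma\ge0$, the complexity for $L$-smooth $\gamma$-quasar-convex functions on $\mathbb R^d$ is at most
$$Cd\Big(1+\frac{\sigma^2}{\epsilon^2}+N^*\Big)\log^4\Big(2d+\frac{dLR}\epsilon\Big).$$

*Proof.* Normalize $L=\epsilon=1$. Enlarging $R$ if necessary, assume $R\ge4$, so that $D\le R$. Every point used is within $4R$ of $x^*$, so its gradient has norm at most $4R$.

Suppose first that all estimates have the stated accuracy. A point returned in step 2 then has gradient norm at most $5/8$. In a round that does not return, each step lowers $f$ by at least $\frac14\cdot\frac38-\frac1{32}=\frac1{16}$. Put $h=u_D-u_0$, so that $\|h\|\le D/4$. Comparing a Riemann sum with its integral gives
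$$\frac1D\sum_{i=1}^D\langle\nabla f(x_i),h\rangle\le f(u_D)-f(u_0)+\frac{\|h\|^2}{2D}\le-\frac D{32}.$$
The weights $1/i$ turn this into a cut with a margin. By the Minty condition,
$$\langle g,u_0-x^*\rangle=\sum_{i=1}^D\frac1i\langle\nabla f(x_i),x_i-x^*\rangle-\frac1D\sum_{i=1}^D\langle\nabla f(x_i),h\rangle\ge\frac D{32}.$$
Let $r=1/(512R)$. Since $\|g\|\le4RD$, every $u$ within distance $r$ of $x^*$ satisfies
$$\langle\hat g,u_0-u\rangle\ge\frac D{32}-4RDr-4R\eta=\frac D{64}>0.$$
So $\mathcal K$ always contains a ball of radius $r$, while each round multiplies its volume by at most $1-1/e<e^{-1/3}$. As $2R/r=1024R^2$, some round must return a point.

With $\mathcal O(\log(dR))$ copies per estimate, the total failure probability is at most $1/(16R)$. The expected gradient norm is then at most $5/8+1/4<1$.

It remains to count queries. One copy of all the estimates in step 2 costs $\mathcal O((1+\sigma^2)D)$. For step 3, let $h_D=\sum_{i\le D}1/i$ and $n=36\sigma^2h_D/\eta^2$, and average $\max\{1,\lceil n/i\rceil\}$ samples at $x_i$. The mean squared error is at most $\eta^2/36$, and the cost is at most
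$$D+nh_D=\mathcal O\big(D+\sigma^2R^2h_D^2/D^2\big).$$
By (2), $\sigma^2R^2/D^2\le(1+\sigma^2)T$. Multiplying by the numbers of copies and rounds proves the theorem. ∎

**Remark 3.2.** The bound balances two costs. Descending by $D$ costs $(1+\sigma^2)D$, and measuring a slope of size $D/R$ costs $\sigma^2R^2/D^2$. The next two sections show that one of them must be paid.

## 4 Lower Bounds for Smooth Non-Convex Functions

We build a function on $\mathbb R^{27}$ that descends along a random path. A deep trench in a smooth function must be wide, so a bare trench could be followed with a few coarse queries. We therefore surround the path by nested *rooms*. A query far from the path sees only rooms whose shape does not depend on where the path goes next.

### 4.1 The construction

Write $z=(x,\tau)$, where $x=(x^{(1)},x^{(2)})\in\mathbb R^{13}\times\mathbb R^{13}$ consists of two *registers* and $\tau\in\mathbb R$ is *time*. Set $A=100$, $H=3A^2$ and $\kappa=10^{-3}$. For $j\ge0$, set
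$$Q_{j+1}=Q_j^{3/2},\quad m_j=2^{-j-6}Q_j,\quad a_j=\kappa2^{-j-2}m_j,\quad\theta_j=Q_j^{3/4},\quad r_j=2\sqrt{AQ_j}.$$
Fix the absolute constant $Q_0\ge H+3$ so large that, for every $j$,
$$r_j\le\kappa m_j,\qquad Q_j\le m_{j+1},\qquad2Q_j^{2/3}+2r_j\le\theta_j.\tag{3}$$

**The path.** For each level $j$ and each positive multiple $u$ of $Q_j$, draw an independent *key* $\xi_{j,u}$ uniformly from $[0,a_j]^{26}$. Define a continuous function $q_j:\mathbb R\to\mathbb R^{26}$ that vanishes for $t\le0$ and is constant except for the following moves:

- during $[u-3m_j,u-2m_j]$, its first register moves linearly to $\xi_{j,u}^{(1)}$;
- during $[u-m_j,u]$, its second register moves linearly to $\xi_{j,u}^{(2)}$.

Put $p_j=\sum_{l\ge j}q_l$ and $p=p_0$. These sums are locally finite and $(\kappa/2)$-Lipschitz in $\|\cdot\|_\infty$. For $l\le j$ they satisfy $\|p_l-p_j\|_\infty\le\sum_{i<j}a_i\le Q_j^{2/3}$.

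**The rooms.** For each pair $(j,u)$ as above, the room $\mathcal R_{j,u}$ is the set of $(x,t)$ with
$$u\le t\le u+Q_j-m_j,\qquad\|x-p(u)\|_\infty\le\kappa(t-u),\qquad\|x^{(2)}-p_j^{(2)}(t)\|_\infty\le\theta_j.$$
Its slice at time $t$ is a box containing $p(t)$, and the faces of this box are $\kappa$-Lipschitz in $t$.

**The function.** For $s\ge0$, let $\Gamma_s$ consist of the following labelled points:

- the path points $(p(t),t)$ with $-\infty<t\le s$, labelled $\varphi=-At$;
- the points of the rooms $\mathcal R_{j,u}$ with $u\le s$, labelled $\varphi=H-Au$.

Let $b(z)=\|z\|$ for $\|z\|\ge1$, and $b(z)=(1+\|z\|^2)/2$ otherwise. Define
$$\widehat F_s(z)=\min\Big\{H+b(z),\ \min_{(z',\varphi)\in\Gamma_s}\big(\tau+\varphi+\|z-z'\|^2\big)\Big\},$$
$$F_s(z)=\max_w\big\{\widehat F_s(w)-2\|w-z\|^2\big\}-H-\tfrac18.\tag{4}$$
We call $F_s$ a *maze of length $s$*. The piece $H+b$ is the *background*, and a piece is *active* at a point if it attains the minimum there.

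Let $B$ be given by (4) with the background in place of $\widehat F_s$. Then $B$ is convex and $1$-Lipschitz. It satisfies $B(z)=\|z\|$ for $\|z\|\ge1$, and $\|z\|\le B(z)\le1$ otherwise.

**Lemma 4.1.** The following hold for all keys and all $0\le s\le M$.

1. $B$ and $F_s$ are $4$-smooth, and $B\ge F_s\ge F_M$.
2. If $w$ is the maximizer in (4), then $\nabla F_s(z)=4(w-z)$. This vector is a convex combination of the gradients of the pieces active at $w$.
3. $B-F_s\le(A+1)s+C$, and $F_s(z)=B(z)$ for $\|z\|\ge3s+C$.

*Proof.* The function $U=\|\cdot\|^2-\widehat F_s$ is convex. Up to an additive constant,
$$F_s(z)=2\|z\|^2-\min_w\{U(w)+\|w-2z\|^2\}.$$
The minimum is a Moreau envelope, convex and $8$-smooth in $z$. This gives the smoothness and the gradient formula, and the same argument applies to $B$. The ordering is immediate. Locally, $\widehat F_s$ is a minimum over a compact family of pieces, so the rest of part 2 follows from the optimality of $w$ and Danskin's theorem.

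For part 3, take $z'=(x',t)$ in $\Gamma_s$ and put $n=z-z'$. If $t\ge0$, then $t\le2s$, $\|z'\|\le1.01t$ and $\varphi\ge-A\min\{t,s\}$. Hence
$$H+b(z)-(\tau+\varphi+\|n\|^2)\le H+3+(A+1)\min\{t,s\}-\tfrac12\|n\|^2.\tag{5}$$
If $t<0$, then (5) holds with $-(A-2)|t|$ in place of $(A+1)\min\{t,s\}$. So $\widehat F_s$ lies below the background by at most $(A+1)s+C$, and only within a ball of radius $3s+C$. Both facts pass through (4), because the maximizer that defines $B(z)$ is within $1/4$ of $z$. ∎

### 4.2 Stationary points

**Lemma 4.2.** Let $s\ge Q_0$ and $z_s=(p(s),s)$. If $\|\nabla F_s(z)\|<1/11$, then $\|z-z_s\|\le C$ and $F_s(z)\le-(A-1)s+C$.

*Proof.* Let $w=(x,\tau)$ satisfy $\|w-z_s\|>2A$. We show that every convex combination of gradients active at $w$ has norm at least $1/11$. By Lemma 4.1, the maximizer for $z$ is then within $2A$ of $z_s$, and both conclusions follow.

The background is inactive in the unit ball, so its gradient is $w/\|w\|$ whenever it is active. An active labelled point $z'=(x',t)$ has gradient $(0,1)+2n$, where $n=(n_x,n_\tau)=w-z'$.

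For an active path point, moving backward or forward along the path cannot lower the value. Hence
$$n_\tau\ge-A/2-\kappa\|n_x\|_1,\qquad\text{and}\qquad n_\tau\le-A/2+\kappa\|n_x\|_1\ \text{ if }t<s.\tag{6}$$
The first point $(p(u),u)$ of a room is never active, since the path has a smaller label at the same place. An active room point can therefore be moved backward inside its room, with $x'$ moving at $\ell_\infty$-speed at most $\kappa$. Hence
$$n_\tau\ge-\kappa\|n_x\|_1.\tag{7}$$

Let $v=(\operatorname{sign}(x-p(\tau)),1)\in\{\pm1\}^{27}$, with ties broken arbitrarily. For either kind of active point, $x'$ is the projection of $x$ onto a box containing $p(t)$, possibly a single point. If a coordinate $n_l$ of $n_x$ has sign opposite to $v_l$, then $x_l$ lies between $p_l(t)$ and $p_l(\tau)$, where the subscript now denotes a coordinate. In that case $|n_l|\le\kappa|n_\tau|/2$. Therefore
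$$\langle n,v\rangle\ge\|n_x\|_1+n_\tau-26\kappa|n_\tau|.\tag{8}$$
Call an active path point *close* if $n_\tau<0$ and $\|n_x\|_1<A$.

*Case 1: $\tau\ge0$ and no active point is close.* By (6)–(8), every active labelled point has $\langle n,v\rangle\ge0$. Also
$$\langle w,v\rangle\ge\tau+\|x\|_1-2\|p(\tau)\|_1\ge\|w\|/2.$$
So every active gradient has inner product at least $1/2$ with $v$. This suffices, because $1/(2\sqrt{27})>1/11$.

*Case 2: $\tau\ge0$ and some active point is close.* That point has $\|n\|^2\le2A^2$ by (6), so $\widehat F_s(w)\le(1-A)\tau+2A^2$. The value of any labelled piece at $w$ is
$$(1-A)\tau+An_\tau+\|n\|^2+(\varphi+At).$$
Room points have $\varphi+At\ge H=3A^2$, so they are inactive. The background is inactive too. Every active path point has $An_\tau+\|n\|^2\le2A^2$, hence $\|n\|\le2A$, hence $t<s$. By (6), every active gradient has last coordinate at most $-1$.

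*Case 3: $\tau<0$.* An active labelled point with $t\ge0$ has $\|n\|\ge t$, so (5) forces $t<Q_0/2$. All active labelled points therefore lie on the initial straight part of the path, and their gradients equal $(2x,1-A)$. Every active gradient has inner product at least $1$ with $(\operatorname{sign}x,-1)$. ∎

### 4.3 Shortening a maze without detection

Call $s>0$ *good* if, for every $j$, it is at distance at least $4m_j$ from all positive multiples of $Q_j$. Level $j$ excludes measure at most $16\bar sm_j/Q_j=2^{-j-2}\bar s$ from an interval $[0,\bar s]$. So at least half of every such interval is good. Let $\mathcal F_s$ be the $\sigma$-algebra generated by the keys $\xi_{j,u}$ with $u\le s$.

**Lemma 4.3.** If $s$ is good, then $F_s$ is $\mathcal F_s$-measurable. Moreover, there is a nonincreasing function $\Lambda$ with $\int_0^\infty\Lambda\le C$ such that, for all good $s$, all $M\ge s$ and all $z=(x,\tau)$,
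$$\mathbb E\Big[\mathbf 1\{F_M(z)<F_s(z)\}\big(1+F_s(z)-F_M(z)\big)\,\Big|\,\mathcal F_s\Big]\le\Lambda(|\tau-s|).$$

*Proof.* Let $u_j\le s<u_j^+$ be consecutive multiples of $Q_j$, where $u_j$ may be $0$. The keys in $\mathcal F_s$ determine $q_j$ up to time $u_j^+-3m_j\ge s+m_j$, and $q_j^{(2)}$ up to time $u_j^+-m_j$. Since $Q_j\le m_l$ for $l>j$, they determine the path up to time $s$ and every room that starts by time $s$. This proves measurability.

Put $t_{-1}=s$ and $t_j=u_j^+-2m_j$. By (3), these times increase to infinity. Say that a point $z'=(x',t)$ of $\Gamma_M\setminus\Gamma_s$ has *class $j$* if $t_{j-1}<t\le t_j$. If it is a room point, its room starts in $(s,t_j]$ and so has level less than $j$.

*Step 1.* We claim that if $F_M(z)<F_s(z)$, then for some $j$ there is a point $z'$ of class $j$ with
$$\|z-z'\|\le2r_j,\qquad F_s(z)-F_M(z)\le r_j^2.\tag{9}$$
Let $w$ be the maximizer for $F_s(z)$. Then
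$$0<F_s(z)-F_M(z)\le\widehat F_s(w)-\widehat F_M(w).$$
So some $z'=(x',t)\in\Gamma_M\setminus\Gamma_s$ is active for $\widehat F_M$ at $w$. Let $j$ be its class. It suffices to prove three statements:

- (a) $\|w-z'\|\le r_j$.
- (b) $\widehat F_s(w)-\widehat F_M(w)\le r_j^2$.
- (c) Every labelled point active for $\widehat F_s$ at $w$ is within $r_j$ of $w$.

Indeed, (c) and Lemma 4.1 give $\|w-z\|\le r_j$, and (9) follows.

If $u_j=0$, then $s,t\le Q_j$, and all three statements follow from (5).

If $u_j>0$, the room $\mathcal R=\mathcal R_{j,u_j}$ belongs to $\Gamma_s$. It contains the ball of radius $r_j$ about $z'$, by (3) and the following three bounds:
$$u_j+4m_j\le t\le u_j^+-2m_j,$$
$$\|x'-p(u_j)\|_\infty\le\kappa(t-s)+\tfrac\kappa2(s-u_j)\le\kappa(t-u_j)-2\kappa m_j,$$
$$\|x'^{(2)}-p_j^{(2)}(t)\|_\infty\le2Q_j^{2/3}.$$
The label of $\mathcal R$ exceeds the label of $z'$, and every label in $\Gamma_s$, by at most $H+AQ_j<r_j^2$. If $\|w-z'\|\ge r_j$, then moving $z'$ a distance $r_j$ towards $w$ gives a point of $\mathcal R$ whose squared distance to $w$ is smaller by at least $r_j^2$. This contradicts the activity of $z'$, which proves (a). In particular $w\in\mathcal R$. Comparing with the piece of $\mathcal R$ located at $w$ itself gives (b) and (c).

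*Step 2.* We bound the conditional probability that some point of class $j$ is within $2r_j$ of $z$. It is zero unless $|\tau-s|\le2Q_j$. For $j=0$ we use the bound $\pi_0=1$.

For $j=l+1$ we have $r_j=2\sqrt A\,\theta_l$. Put $I_1=[t_l,u_l^+]$ and $I_2=[u_l^+,t_j]$.

- A point of class $j$ with $t<u_l^+$ lies on the path or in a room of level less than $l$. So $\|x'-p(t)\|_\infty\le\theta_l$.
- A point of class $j$ with $t\ge u_l^+$ satisfies $\|x'^{(2)}-p^{(2)}(t)\|_\infty\le2\theta_l$.

Let $\tau_k$ be the point of $I_k$ nearest to $\tau$. Since $p$ is Lipschitz, the event in question implies
$$\|x^{(k)}-p^{(k)}(\tau_k)\|_\infty\le C\theta_l\qquad\text{for }k=1\text{ or }k=2.$$
The vector $q_l^{(k)}(\tau_k)$ is a convex combination of the $k$-th registers of at most two keys, both independent of $\mathcal F_s$. One of these keys has weight at least $1/2$. Given all other keys, $p^{(k)}(\tau_k)$ is therefore uniform on a cube of side at least $a_l/2$. So the probability is at most
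$$\pi_{l+1}=2(C\theta_l/a_l)^{13}\le C4^{13l}Q_l^{-13/4}.$$

By (9), we may take $\Lambda(a)=\sum_j(1+r_j^2)\pi_j\mathbf 1\{a\le2Q_j\}$. Since $Q_{l+1}^2=Q_l^3$, its integral is at most $C+C\sum_l4^{13l}Q_l^{-1/4}$, which is finite. ∎

We state the consequence for algorithms in a form that allows the maze to be part of a larger function.

**Lemma 4.4.** Let $d\le330$. For $0\le s\le M$, let $g_s$ be a vector field on $\mathbb R^d$ determined by $F_s$. Suppose there are a fixed set $S$ and a fixed map $\zeta:S\to\mathbb R^{27}$ such that $g_s=g_M$ outside $S$ and
$$\|g_s(w)-g_M(w)\|^2\le C\,(F_s-F_M)(\zeta(w))\qquad(w\in S).\tag{10}$$
Consider an algorithm with a bounded number of queries, at most $N$ of them in $S$.

1. If $0<\bar s\le M$ and $s$ is an independent uniform good time in $[0,\bar s]$, then
$$\mathbb E\,\mathrm{TV}(P_{g_s},P_{g_M})\le C\Big(\frac N{(1+\sigma^2)\bar s}\Big)^{1/3}.$$
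2. If $M\ge C$ and the algorithm, run on $g_M$, outputs $\hat z\in\mathbb R^{27}$, then
$$\mathbb P\Big(\|\nabla F_M(\hat z)\|<\tfrac1{11}\Big)\le C\Big(\frac N{(1+\sigma^2)M}\Big)^{1/3}+\frac CM.$$

*Proof.* Put $X=N/((1+\sigma^2)\bar s)$. Give a query $w\in S$ the *load* $\Lambda(|\tau-s|)$, where $\tau$ is the time coordinate of $\zeta(w)$. Other queries have load zero. Make the algorithm abort just before its total load exceeds $\beta(1+\sigma^2)$.

Fix $s$. Under $g_s$, the queries are independent of the remaining keys given $\mathcal F_s$. We combine (10) and Lemma 4.3 with the inequality $\min\{1,a/\sigma^2\}\le\mathbf 1\{a>0\}(1+a)/(1+\sigma^2)$. Averaged over the keys, the expectation in Lemma 2.3 is then at most $C\beta$. By Jensen's inequality, the aborting algorithm has expected total variation at most $C\sqrt\beta$.

Under $g_M$, the queries of the original algorithm are independent of $s$, and $s$ has density at most $2/\bar s$. The expected total load is therefore at most $CN/\bar s$, and an abort has probability at most $CX/\beta$. Part 1 follows from (1) with $\beta=X^{2/3}$.

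For part 2 take $\bar s=M/2$. By Lemmas 4.1 and 4.2, if $\|\nabla F_M(z)\|<1/11$, then $\tau-s\ge M/4$ and $F_M(z)<F_s(z)$. Under $g_s$, the output has these two properties with probability at most $\Lambda(M/4)\le C/M$, by Lemma 4.3. Now apply part 1. ∎

**Theorem 4.5.** If $d\ge27$, $\sigma>0$ and $L\Delta\ge C\epsilon^2$, then the complexity for $L$-smooth functions with initial gap at most $\Delta$ is at least
$$c\Big(\frac{L\Delta}{\epsilon^2}+\frac{L\Delta\sigma^2}{\epsilon^4}\Big),$$
even with additive Gaussian noise.

*Proof.* The function $W=F_s-F_M$ is nonnegative and $8$-smooth, so $\|\nabla W\|^2\le16W$. Thus Lemma 4.4 applies to $g_s=\nabla F_s$. After $c(1+\sigma^2)M$ queries, the output has gradient norm at least $1/11$ with probability at least $3/4$. The function $F_M$ is $4$-smooth with initial gap at most $CM$. Rescale it so that gradients are multiplied by $22\epsilon$ and the smoothness constant is $L$, and take $M=cL\Delta/\epsilon^2$. ∎

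## 5 Lower Bounds for Smooth Quasar-Convex Functions

We now fill a larger space with mazes of all scales to obtain a non-convex *reference function*. We then choose a secret center, shorten the mazes near it, and add a faint slope towards it. After a final truncation the function is star-convex, yet an algorithm with few queries cannot distinguish it from the reference.

### 5.1 The reference function

Fix a perfect square $K\ge e^{4A}$, and then a sufficiently large absolute constant $\rho_*$. Given $\sigma>0$ and $R$, let $T$ be as in (2), and assume that $T$ is sufficiently large. Note that $R\ge T^{3/2}$. The variables are
$$w=(z_1,\dots,z_{12},\rho,y)\in(\mathbb R^{27})^{12}\times\mathbb R\times\mathbb R^5=\mathbb R^{330}.$$
Put
$$\nu=T/R^2,\qquad\rho_i=TK^{-i},\qquad\ell_i=RK^{-(i+1)/2}\qquad(0\le i\le I),$$
where $I$ is the last index with $\rho_I\ge\rho_*$. Then $\ell_i\ge\rho_i$, $\nu\ell_i^2=\rho_i/K$ and $\rho_I\le C$.

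**Cells.** For each scale $i$ and each $a\in\{0,\dots,5\}$, tile $\mathbb R^5$ by cubes of side $\ell_i$, shifted by $(a\ell_i/6)(1,\dots,1)$. A *cell* is a cube together with its translates by $R\mathbb Z^5$. There are finitely many cells. At each scale, every $y$ is at distance at least $\ell_i/12$ from the cube boundaries of some tiling, because each of its five coordinates rules out at most one of the six shifts.

For a cell $E$ of scale $i$, choose a smooth function $\psi_E:\mathbb R^5\to[0,1]$ supported in the interiors of its cubes. We require $\psi_E=1$ at points of these cubes that are at least $\ell_i/12$ from the boundary, and $\|\nabla^m\psi_E\|\le C\ell_i^{-m}$ for $m=1,2$. Also choose a smooth $\psi:\mathbb R\to[0,1]$ supported in $(-1,1)$, equal to $1$ on $[-\frac12,\frac12]$, with $|\psi'|\le4$. Define
$$\chi_E(\rho,y)=\psi\big(\log_K(\rho/\rho_i)\big)\,\psi_E(y)$$
for $\rho>0$, and $\chi_E=0$ otherwise. Then $|\rho\,\partial_\rho\chi_E|\le1/A$.

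Give $E$ the *color* $k(E)\in\{1,\dots,12\}$ determined by its shift $a$ and the parity of $i$. Weights $\chi_E$ of the same color have disjoint supports. If $\rho_I\le\rho\le T$, then for every $y$ some weight equals $1$.

**Mazes.** Give every cell $E$ an independent maze $F^E$. For $E$ of scale $i$ and $0\le s\le\rho_i$, put
$$V_{E,s}(z,\rho)=\lambda F_s^E(z/\lambda)-B(z),\qquad\lambda=\rho/\rho_i.$$
On the support of $\chi_E$ we have $1/K<\lambda<K$. There, by Lemma 4.1 and for $\rho_*$ large, $V=V_{E,s}$ satisfies
$$|V|\le C(1+s),\qquad-2A\rho\le V\le K\le\rho-1,\qquad V=0\ \text{ if }\|z\|\ge4\rho.\tag{11}$$
The first term of $V$ is homogeneous of degree one in $(z,\rho)$, so
$$\langle\nabla_zV,z\rangle+\rho\,\partial_\rho V=V+e(z),\qquad e(z)=B(z)-\langle\nabla B(z),z\rangle\in[0,1].\tag{12}$$
This identity is the reason for introducing $\rho$. It keeps the steep walls of the maze out of the radial derivative.

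For lengths $\mathbf s=(s_E)$ and a point $y_0\in\mathbb R^5$, define
$$G_{\mathbf s,y_0}(w)=\sum_{k=1}^{12}B(z_k)+(2\rho_I-\rho)_+^2+\frac{20A}T\rho^2+C_1\nu\|y-y_0\|^2+\sum_E\chi_E(\rho,y)\,V_{E,s_E}(z_{k(E)},\rho).$$
The absolute constant $C_1$ is chosen in Lemma 5.2. The reference function $G_0$ has $y_0=0$ and full lengths $s_E=\rho_i$.

**Lemma 5.1.**

1. Every $G_{\mathbf s,y_0}$ is $C$-smooth.
2. If only the length of one cell $E$ of scale $i$ varies, then the gradient fields satisfy (10), with $M=\rho_i$, $S=\{w:(\rho,y)\in\operatorname{supp}\chi_E\}$ and $\zeta(w)=z_{k(E)}/\lambda$.
3. If $\|\nabla G_0(w)\|<1/11$, then $\rho>0$ and some cell $E$ of scale $0$ satisfies $\|\nabla F_T^E(Tz_{k(E)}/\rho)\|<1/11$.

*Proof.* Write $\zeta=z/\lambda$ and $F=F^E_s$. Then
$$\nabla_zV=\nabla F(\zeta)-\nabla B(z),\qquad\partial_\rho V=\big(F(\zeta)-\langle\nabla F(\zeta),\zeta\rangle\big)/\rho_i.$$
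On the support of $\chi_EV$ we have $\|\zeta\|\le4\rho_i$, so the map $(z,\rho)\mapsto\zeta$ has bounded derivative. Hence $\nabla V$ is locally $C$-Lipschitz there, and $|V|+\|\nabla V\|\le C\rho_i$. Since $\|\nabla^m\chi_E\|\le C\rho_i^{-m}$ for $m=1,2$, the product $\chi_EV$ is $C$-smooth. Each point lies in at most twelve supports, which proves part 1.

For part 2, the two functions differ by $\chi_E\lambda W(\zeta)$, where $W=F_s^E-F_M^E$ satisfies $0\le W\le C\rho_i$ and $\|\nabla W\|^2\le16W$. The gradient of this difference has norm at most $C(\|\nabla W\|+W/\rho_i)\le C\sqrt W$.

For part 3, let $h_k$ be $B(z_k)$ plus the terms of color $k$. Then $\|\nabla_{z_k}h_k\|<1/11$. We have $\partial_\rho h_k=0$ unless $(\rho,y)$ is in the support of a weight $\chi$ of color $k$ and $\|z_k\|<4\rho$. In that case, (12) gives
$$\rho\,\partial_\rho h_k=\chi\,(V+e)+V\rho\,\partial_\rho\chi+\langle z_k,\nabla B(z_k)-\nabla_{z_k}h_k\rangle.$$
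By (11), the last two terms have total magnitude at most $7\rho$. So in all cases
$$-3A\le\partial_\rho h_k\le8.$$
If $\rho\ge T$, then $\partial_\rho G_0\ge40A-36A>1$. If $\rho\le\rho_I$, then $\partial_\rho G_0\le-2\rho_I+40A+96<-1$. Both are impossible, so some cell $E$, of scale $i$ and color $k$, has $\chi_E=1$.

For this cell, $\nabla_{z_k}h_k=\nabla F^E_{\rho_i}(z_k/\lambda)$. Lemma 4.2 gives $V+e\le-(A-2)\rho$ when $\rho_*$ is large, so $\partial_\rho h_k\le9-A$. Therefore
$$-\tfrac1{11}<\partial_\rho G_0\le40A\rho/T+88+9-A=40A\rho/T-3.$$
This gives $\rho>T/(40A)>T/\sqrt K$. Hence the cell with $\chi_E=1$ may be chosen at scale $0$, which proves part 3. ∎

### 5.2 The star-convex function

Draw $y^*$ uniformly from $[0,R]^5$ and put $w^*=(0,\dots,0,y^*)$. A cell of scale $i$ is *near* if $\operatorname{supp}\psi_E$ meets the closed ball of radius $\ell_i$ about $y^*$. There are at most $C$ near cells at each scale.

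For each near cell, draw $s_E$ independently and uniformly from the good times in $[0,\bar s_i]$, where
$$\bar s_i=\delta\rho_i^2/T=\delta TK^{-2i}$$
and $\delta\le1$ is a small constant. All other cells keep their full length. Let $G=G_{\mathbf s,y^*}$.

Finally, let $\Phi(u)$ equal $0$ for $u\le0$, equal $u^2/2$ for $0\le u\le1$, and equal $u-\frac12$ for $u\ge1$.

**Lemma 5.2.** The absolute constants $\delta$, $C_1$ and $C_2$ can be chosen so that $f=\Phi(G-C_2)$ is always $C$-smooth and star-convex, with minimizer $w^*$ and minimum $0$. Moreover $\|\nabla f-\nabla G\|\le C$ everywhere, and $\nabla f=\nabla G$ unless $\|y-y^*\|\le CR/\sqrt T$.

*Proof.* Write $G=P+D+J$, where
$$P=\sum_kB(z_k)+(2\rho_I-\rho)_+^2,\qquad D=\frac{20A}T\rho^2+C_1\nu\|y-y^*\|^2,$$
and $J$ is the sum over cells. The function $P$ is convex and nonnegative, with $P(w^*)\le C$. So $\langle\nabla P,w-w^*\rangle\ge P-C$. Also $\langle\nabla D,w-w^*\rangle=2D$.

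Suppose $(\rho,y)\in\operatorname{supp}\chi_E$, where $E$ has scale $i$, and put $r=\|y-y^*\|/\ell_i$. By (11) and (12),
$$|\chi_EV|+|\langle\nabla(\chi_EV),w-w^*\rangle|\le C(1+s_E)(1+r).$$
If $r\le1$, the cell is near, so $s_E\le\bar s_i\le\delta K^2\rho^2/T$. If $r>1$, then
$$(1+s_E)(1+r)\le4\rho_ir^2=4K\nu\|y-y^*\|^2.$$
Summing over at most twelve cells gives
$$|J|+|\langle\nabla J,w-w^*\rangle|\le C\big(1+\delta\rho^2/T+\nu\|y-y^*\|^2\big),$$
where $C$ does not depend on $\delta$ or $C_1$. For small $\delta$ and large $C_1\ge2$, the right side is at most $C+D/2$. Hence, for a constant $C_2$,
$$\langle\nabla G(w),w-w^*\rangle\ge G(w)-C_2,\qquad G(w)\ge\nu\|y-y^*\|^2-C_2.\tag{13}$$

The first inequality at $w=w^*$ shows that $f(w^*)=0$. With $u=G(w)-C_2$, it also gives
$$\langle\nabla f(w),w-w^*\rangle\ge u\Phi'(u)\ge\Phi(u)=f(w).$$
So $f$ is star-convex.

Where $G\ge C_2+1$ we have $\nabla f=\nabla G$. Where $G\le C_2+1$, the second inequality in (13) gives $\|y-y^*\|\le CR/\sqrt T$, and smoothness gives $\|\nabla G\|^2\le C(G-\inf G)\le C$. This bounds $\|\nabla f-\nabla G\|$. It also bounds the Hessian $\Phi'\nabla^2G+\Phi''\nabla G\nabla G^\top$ almost everywhere, so $f$ is $C$-smooth. ∎

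### 5.3 The lower bound

**Proposition 5.3.** There are absolute constants $\eta,T_0>0$ with the following property. If $T\ge T_0$, then any algorithm that makes $N\le\eta(1+\sigma^2)T$ queries to the Gaussian oracle for the random function $f$ outputs a point $\hat w$ with
$$\mathbb P\big(\|\nabla f(\hat w)\|<1/22\big)\le1/4.$$

*Proof.* Let $Y_i\subset\mathbb R^5$ be the union of $\operatorname{supp}\psi_E$ over the near cells of scale $i$. Let $Y_\infty$ be the ball of radius $CR/\sqrt T$ about $y^*$ from Lemma 5.2. If $y\in Y_i$, then $y^*$ is within $4\ell_i$ of $y+R\mathbb Z^5$. So for every fixed $y$,
$$\mathbb P(y\in Y_i)\le8^5K^{-5(i+1)/2},\qquad\mathbb P(y\in Y_\infty)\le CT^{-5/2}.\tag{14}$$

*Step 1: the run on the reference fails.* Run the algorithm on $G_0$. This run is independent of $y^*$. By (14), the $y$-coordinate of its output lies in one of the sets $Y_0,\dots,Y_I,Y_\infty$ with probability at most $1/100$. Outside these sets,
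$$\|\nabla f-\nabla G_0\|=2C_1\nu\|y^*\|\le CT/R\le1/22.$$
So there, $\|\nabla f(\hat w)\|<1/22$ implies $\|\nabla G_0(\hat w)\|<1/11$. By Lemma 5.1, the output then gives a point with gradient norm less than $1/11$ in one of the $6K^{5/2}$ mazes of scale $0$. Apply Lemma 4.4(2) to each of them, conditioning on all other mazes. For the run on $G_0$ we obtain
$$\mathbb P\big(\|\nabla f(\hat w)\|<1/22\big)\le\tfrac1{100}+C\eta^{1/3}+C/T.\tag{15}$$

*Step 2: few queries come near $y^*$.* Make the algorithm abort just before it would exceed $N_i=NK^{-9i/4}$ queries with $y\in Y_i$ for some $i\le I$, or $N/T$ queries with $y\in Y_\infty$. By (14) and Markov's inequality, the run on $G_0$ aborts with probability at most
$$\sum_{i\ge0}8^5K^{-5/2}K^{-i/4}+CT^{-3/2}\le\tfrac1{100}.$$

*Step 3: the aborting algorithm cannot tell $G_0$ from $f$.* Fix $y^*$. We pass from $G_0$ to $f$ in three stages and bound the expected total variation of each.

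First move $y_0$ from $0$ to $y^*$. The gradient changes by a constant vector of norm at most $CT/R$. By Lemma 2.3 and (2), the cost is at most
$$C\Big(\frac{NT^2}{R^2\sigma^2}\Big)^{1/2}\le C\sqrt\eta.$$

Next shorten the near mazes one at a time, conditioning each time on the keys and lengths of all the others. By Lemmas 5.1(2) and 4.4(1), a cell of scale $i$ costs at most
$$C\Big(\frac{N_i}{(1+\sigma^2)\bar s_i}\Big)^{1/3}\le C\eta^{1/3}K^{-i/12}.$$
There are at most $C$ near cells per scale, so these costs sum to at most $C\eta^{1/3}$.

Finally replace $G$ by $f$. At most $N/T$ queries are affected, each by a vector of norm at most $C$. By Lemma 2.3, the cost is at most $C\big(N/((1+\sigma^2)T)\big)^{1/2}\le C\sqrt\eta$.

By (1), the original algorithm satisfies $\mathbb E\,\mathrm{TV}(P_{\nabla G_0},P_{\nabla f})\le\frac1{100}+C\eta^{1/3}$. Adding this to (15) proves the proposition for small $\eta$ and large $T_0$. ∎

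**Theorem 5.4.** Let $d\ge330$, $\gamma\in[0,1]$ and $LR\min\{\sigma,\epsilon\}\ge C\epsilon^2$. Then the complexity $N$ for $L$-smooth $\gamma$-quasar-convex functions on $\mathbb R^d$ satisfies
$$cN^*\le N\le CdN^*\log^4\Big(\frac{dLR}\epsilon\Big),\qquad N^*=\Big(1+\frac{\sigma^2}{\epsilon^2}\Big)^{2/3}\Big(\frac{\sigma LR}{\epsilon^2}\Big)^{2/3}.$$
The lower bound holds already for star-convex functions with additive Gaussian noise.

*Proof.* Let $L_0$ be the smoothness constant in Lemma 5.2, and put $L'=L/L_0$ and $\alpha=44\epsilon$. Build $f$ with the parameters $\sigma/\alpha$ and $L'R/(3\alpha)$ in place of $\sigma$ and $R$. The hypothesis ensures that $T\ge T_0$.

The function $x\mapsto(\alpha^2/L')f(L'(x-x_0)/\alpha)$ is $L$-smooth and star-convex, and its minimizer is within $R$ of $x_0$. By Proposition 5.3, after $cN^*$ queries the output has gradient norm at least $2\epsilon$ with probability at least $3/4$. So for some realization the expected gradient norm exceeds $\epsilon$. Star-convex functions are $\gamma$-quasar-convex for every $\gamma$, which proves the lower bound.

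The upper bound is Theorem 3.1, because the hypothesis implies $1+\sigma^2/\epsilon^2\le N^*$. ∎

**Remark 5.5.** For $\sigma\ge\epsilon$, $N^*$ is of order $\sigma^2(LR)^{2/3}\epsilon^{-8/3}$. For constant $\gamma>0$ and $d\ge330$, the leading term in Theorem 3.6 of Jin (2020) is therefore optimal up to a constant factor. In particular, no substitute for regularization can recover the convex rate.

## 6 Extension to Strongly-Quasar-Convex Functions

For strongly convex functions, the coefficient of $\sigma^2/\epsilon^2$ is polylogarithmic in $L/\mu$ (Allen-Zhu, 2018). For $\gamma=1$, Theorem 4.5 of Jin (2020) has the coefficient $\sqrt{L/\mu}$, up to logarithms. This loss is necessary.

**Corollary 6.1.** Let $d\ge330$, $\sigma\ge\epsilon$, $L/\mu\ge C$ and $LR/\epsilon\ge C(L/\mu)^{3/4}$. Then the complexity for $L$-smooth $(1,\mu)$-strongly-quasar-convex functions is at least $c\sqrt{L/\mu}\,\sigma^2/\epsilon^2$.

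*Proof.* Work first in the units of Section 5, with $\sigma\ge1/100$ and $\mu$ small. Build $f$ with $R=\mu^{-3/4}$, so that $T$ is of order $\mu^{-1/2}$. Put $\tilde f=f+\frac\mu2\|w-w^*\|^2$. This function is $(L_0+1)$-smooth, and
$$\langle\nabla\tilde f(w),w-w^*\rangle\ge f(w)+\mu\|w-w^*\|^2.$$
So $\tilde f$ is $(1,\mu)$-strongly-quasar-convex. The same inequality gives $\mu\|w-w^*\|\le\|\nabla\tilde f(w)\|$, and hence $\|\nabla f\|\le2\|\nabla\tilde f\|$.

An oracle for $f$ can simulate the field $\nabla f(w)+\mu w$. This field differs from $\nabla\tilde f$ by a constant vector of norm at most $3\mu^{1/4}$. By Lemma 2.3, with $c\sigma^2\mu^{-1/2}$ queries the two transcripts are within total variation $1/4$. By Proposition 5.3, any algorithm for $\tilde f$ with this many queries therefore has $\|\nabla\tilde f(\hat w)\|\ge1/44$ with probability at least $1/2$. Rescale as in Theorem 5.4, with $\alpha=100\epsilon$ and $L'=L/(L_0+1)$. ∎

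## 7 Conclusion & Future Directions

In every fixed dimension $d\ge330$ and at any fixed positive noise level, the exponent of $1/\epsilon$ for making the gradient small is $2$ for convex functions, $8/3$ for quasar-convex functions, and $4$ for general smooth functions. The middle exponent is the same throughout the range from star-convexity to the Minty condition.

Several questions remain. The dimension $330$ is an artifact of the proof, and the constants in the lower bounds are very poor, so the behavior in small dimensions is not settled. Our two bounds differ by a factor $\widetilde{\mathcal O}(d)$, so they do not determine the joint dependence on $d$ and $\gamma$ when the dimension grows. Algorithm 1 uses exact centroids, and we count only its oracle calls. Finally, the star-convex lower bound hides a faint slope in the gradient noise, so it does not apply when exact function values are available.
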